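# Adaptive Rank Aggregation under Adversarial Corruptions: A Sharp 1/3 Threshold for Comparisons Held in Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Agarwal, Khanna and Patil (2020) showed that Bradley–Terry–Luce weights on an Erdős–Rényi comparison graph cease to be identifiable once an adversary may corrupt more than a quarter of each item's comparisons. We determine how far this limit moves when comparisons can be chosen in response to earlier results. Each of $n$ items is compared at most $d$ times, no pair is compared twice, and the adversary may corrupt $\gamma d$ comparisons of each item, at any times it likes. Our results are for large $d$ and for $n$ at least a sufficient multiple of $d$.

If the comparisons are held in $d$ rounds of matchings, of which the last $\beta d$ may be adaptive, the sharp threshold is $\min\{(1+\beta)/4,\,1/3\}$. Without the restriction to $d$ rounds it is $1/2$, even against an adversary that can predict the learner's every decision. At any fixed distance below either threshold, a deterministic polynomial-time algorithm that adapts only once recovers the weights exactly from perfect data. If truthful log-odds are accurate to a known $\eta$, its mean error in the log-weights is $O(\eta)$.

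## 1 Introduction

Rankings built from pairwise comparisons decide who wins a tournament and which products a customer sees, so the comparisons attract manipulation. Agarwal et al. (2020) studied this problem in the Bradley–Terry–Luce (BTL) model. They showed that resistance to corruption depends on the cuts of the comparison graph, and that on Erdős–Rényi graphs identifiability has a sharp threshold at a corruption rate of $1/4$ per item. Their efficient algorithm tolerates a rate of $O(\log\log n/\log n)$ at logarithmic degree.

The attack at $1/4$ uses a balanced cut. Half of each item's comparisons cross it, and falsifying half of those leaves two equally good explanations. But the attack also shows where the cut is, and an organizer who sees the results can schedule further comparisons across it. The adversary, in turn, can save its budget for those comparisons, or keep the cut hidden until it is too late. We ask how much corruption can be tolerated when both sides play optimally.

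### 1.1 Our Contribution

The adversary has one budget of $\gamma d$ per item for the whole process, and may corrupt every comparison in a given stage. Throughout, pairs are not repeated, and $d$ is large in terms of the distance $\varepsilon$ from the threshold. Put
$$\gamma^*(\beta)=\min\Big\{\frac{1+\beta}{4},\ \frac13\Big\}.$$

* **A limit for comparisons held in rounds (Theorem 1).** Suppose there are $d$ rounds, each a matching, and the last $\beta d$ are adaptive. Above $\gamma^*(\beta)$, no learner can guarantee identifiability. Private randomness does not help when $d\ge 24\varepsilon^{-2}\ln n$.

* **A matching algorithm (Theorem 6).** Below $\gamma^*(\beta)$, and for $n\ge16d$, a deterministic polynomial-time learner recovers the weights. Freely re-pairing the items after every round therefore tolerates a rate of exactly $1/3$. A single look at the data, two thirds of the way through, does as well.

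* **Certain recovery up to $1/2$ without rounds (Theorem 8).** Suppose only the number of comparisons per item is limited, and $n/d$ is large. Then a deterministic two-stage learner tolerates every rate below $1/2$. The main tool is a gadget that makes the adversary answer comparisons before their endpoints have been tied to either side of the disputed cut.

Both algorithms choose their own comparison graph, and both allow $d$ to be a constant independent of $n$.

### 1.2 Related Work

The closest work is that of Agarwal et al. (2020), whose comparison graph is generated before any result is seen. Datar et al. (2022) study Byzantine voters, and Agarwal, Agarwal and Patil (2021) study dueling bandits with a total corruption budget. In work on semi-random comparison graphs (Yang et al., 2024; Lee et al., 2026; Yang and Ma, 2026), the adversary influences which pairs are compared but the outcomes are truthful.

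The constants $1/4$ and $1/3$ also govern binary codes without and with feedback (Berlekamp, 1964). Spencer and Winkler (1992) obtain $1/4$, $1/3$ and $1/2$ for searching with lies, where the last requires bounding the lies in every prefix. There, one may ask any yes/no question about a single secret. Here each question concerns two of $n$ unknown reals, every item has its own budget, and no prefix bound is assumed.

Several ideas are borrowed. Our lower bound resembles the "babble-and-push" attack on causal channels (Dey et al., 2013). List decoding followed by feedback is used in coding theory, for example by Gupta et al. (2023). We use exhaustive sampling (Arora et al., 1999) and a spectral form of weak regularity (Frieze and Kannan, 1999). Regularity was applied to list decoding by Jeronimo et al. (2021).

## 2 Adversarial Contamination Model

In the BTL model (Bradley and Terry, 1952; Luce, 1959), item $u$ beats item $v$ with probability $w^*_u/(w^*_u+w^*_v)$. With $\theta^*=\log w^*$, the log-odds are $\theta^*_u-\theta^*_v$. Comparing $u$ with $v$ creates an edge with a real label $y_{uv}=-y_{vu}$, the reported log-odds.

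Let $b=\lfloor\gamma d\rfloor$. A vector $\theta$ *fits* the edge $uv$ within $t$ if $|y_{uv}-(\theta_u-\theta_v)|\le t$. It is a *$t$-explanation* of a labeled graph if it fits within $t$ all but at most $b$ of the edges at each item.

**The adversary.** The only promise is that $\theta^*$ is an $\eta$-explanation of the final graph, where $\eta\ge0$ and $\gamma$ are known. Perfect data corresponds to $\eta=0$. Insertions and deletions are covered, since the learner ignores labels it did not request and replaces missing ones by $0$.

**The learner.** The learner never repeats a pair, and compares each item at most $d$ times. A *$(d,\beta)$-learner*, for $\beta\in[0,1]$, must also work in $d$ rounds. Each round is a matching, not necessarily perfect. The first $\lceil(1-\beta)d\rceil$ matchings are chosen before any label is seen, and each later one may depend on all earlier labels. When the matchings are perfect, the budget is a $\gamma$ fraction of each item's degree, as in Agarwal et al. (2020).

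**The error.** Log-weights matter only up to an additive constant, so we use
$$\operatorname{osc}(x)=\max_u x_u-\min_u x_u,\qquad \operatorname{err}(\theta,\theta')=\min_{a\in\mathbb R}\frac1n\sum_u|\theta_u-\theta'_u-a|.$$

We will repeatedly use the following observation.

> **(F)** Let $\theta,\theta'$ be $t$-explanations. At each item, all but at most $2b$ edges are fit by both. Along such an edge, $\theta-\theta'$ changes by at most $2t$.

## 3 The Limit of Identifiability

### 3.1 A Challenging Example

Suppose every comparison in the first $2d/3$ rounds is reported as even. Perhaps all items are equal. Or perhaps a random half $S$ is stronger, and the adversary has falsified the roughly $d/3$ comparisons of each item that cross $S$. So far the labels reveal nothing about $S$.

In the last $d/3$ rounds, the labels say that $S$ is stronger. Even if the learner now finds $S$ and tests only crossing pairs, these late labels could all be lies.

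### 3.2 The Lower Bound

**Theorem 1.** *Let $\varepsilon>0$, $\gamma\ge\gamma^*(\beta)+\varepsilon$, $d\ge d_0(\varepsilon)$, $n\ge2$ and $\eta=0$.*

*(a) Against every deterministic $(d,\beta)$-learner, the adversary can produce a graph with two $0$-explanations $\theta^0,\theta^1\in\{0,1\}^n$ satisfying $\operatorname{err}(\theta^0,\theta^1)\ge1/3$.*

*(b) Suppose also that $d\ge24\varepsilon^{-2}\ln n$. For every randomized $(d,\beta)$-learner, there are $\theta^*\in\{0,1\}^n$ and an adversary, not seeing the learner's coins, such that the output has $\operatorname{err}(\hat\theta,\theta^*)\ge1/6$ with probability at least $(1-1/n)/2$.*

*Proof.* Write $\gamma^*=\gamma^*(\beta)$, $T=\lfloor2\gamma^*d\rfloor$ and $T'=\max\{T,\lceil(1-\beta)d\rceil\}$. Checking the cases $\beta\le1/3$ and $\beta>1/3$ gives $T'\ge(2-4\gamma^*)d-1$.

Pair up the items, and use a fair coin to put one member of each pair in $S$. If $n$ is odd, the leftover item gets its own coin. Let $\theta^0=0$ and $\theta^1=\mathbf 1_S$, so that $\operatorname{err}(\theta^0,\theta^1)=\lfloor n/2\rfloor/n\ge1/3$. Answer according to $\theta^0$ in the first $T$ rounds, and according to $\theta^1$ afterwards. Given the learner's coins, the first $T'$ matchings do not depend on $S$.

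Consider an item and one of the two windows of rounds $(0,T]$ and $(T,T']$. Call this combination *bad* if the number of the item's comparisons in the window that cross $S$ exceeds half the window's length by more than $\varepsilon d/2$. Given the item's own coin, that number is a constant plus a sum of at most $d$ independent fair bits. Its mean is at most half the window's length plus $1/2$. By Hoeffding's inequality, a combination is bad with probability at most $e^{-\varepsilon^2d/8}$.

Suppose no combination is bad. At each item, $\theta^1$ misses at most $T/2+\varepsilon d/2\le b$ edges, and $\theta^0$ misses at most
$$\frac{T'-T}{2}+\frac{\varepsilon d}{2}+(d-T')\le\gamma^*d+1+\frac{\varepsilon d}{2}\le b.$$
So both are explanations.

Each bad event shares coins with $O(d^2)$ others. The Lovász Local Lemma therefore gives an $S$ avoiding all of them, which proves (a).

For (b), a union bound shows that all bad events are avoided with probability at least $1-1/n$. Choose $\theta^*$ uniformly from $\{\theta^0,\theta^1\}$. The adversary answers as above, except that it tells the truth whenever a lie would exceed a budget. If no bad event occurs, the two choices of $\theta^*$ give the same transcript, and the output has error at least $1/6$ for one of them. Averaging over $S$ and $\theta^*$ finishes the proof. ∎

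## 4 Narrowing Down the Weights

Both algorithms begin with a fixed graph that leaves only a bounded number of possibilities on each small part of the item set.

Fix $0<\varepsilon\le1/10$ and an integer $C\ge4$, which will later be chosen in terms of $\varepsilon$. Let $D$ be an even integer with
$$d/2\le D\le d,\qquad 2b\le(1-\varepsilon)D.\tag{1}$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\varepsilon$ and $C$. We take $d$ large, and $o(\cdot)$ refers to $d\to\infty$. A quantity said to *depend only on $\varepsilon$* is independent of $C$, which will matter in Section 6.

### 4.1 The First-Stage Graph

A *group* is a graph on $m\in[Cd,3Cd]$ items in which every degree is $(1+o(1))D$ and every two items have $(1+o(1))D^2/m$ common neighbors. A random graph of density $D/m$ has these properties by Chernoff bounds, and the method of conditional expectations constructs one in polynomial time. Computing the first two moments of the number of neighbors in a set $S$, and applying Chebyshev's inequality, gives the following.

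> **(M)** Uniformly over subsets $S$ of a group, all but $o(m)$ items have $(|S|/m+o(1))D$ neighbors in $S$.

Place disjoint groups at the $N\ge2$ vertices of a graph $H$ whose degrees are at most an absolute constant $\Lambda$ and whose edge expansion is at least a positive absolute constant. Such graphs can be constructed in polynomial time for every $N$ (see Alon, 2021). For each edge $AB$ of $H$, add a fixed positive number of *link items*, each compared with $D/2$ items of $A$ and $D/2$ items of $B$. The two groups and these link items form a *unit*.

Every item of a unit has degree $(1+o(1))D$ in it. By (1), an explanation misses at most $(1/2-\varepsilon/2)D$ edges at each item and fits at least $(1/2+\varepsilon/3)D$.

### 4.2 A Unit Has Few Explanations

**Lemma 2.** *Let $\theta,\theta'$ be $t$-explanations of a group. Call the connected components of the graph of edges fit by both the* pieces. *Each piece has at least $\varepsilon m/3$ items, and $\theta-\theta'$ has oscillation $O(t)$ on it.*

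*Proof.* By (F), this graph has minimum degree at least $\varepsilon D/2=\Omega(m)$. So a piece $S$ contains an item satisfying the estimate in (M), which gives $|S|/m\ge\varepsilon/2-o(1)$. A connected graph with at most $m$ vertices and minimum degree $\Omega(m)$ has diameter $O(1)$. Now apply (F) along shortest paths. ∎

In the next lemma, finite sets carry the uniform probability measure.

**Lemma 3.** *For every $\tau\in(0,1)$ there is $K(\tau)$ with the following property. Let $M:L^2(Y)\to L^2(X)$ have singular values satisfying $\sum_j\lambda_j^4\le2$. Then $X$ has a coloring with $K(\tau)$ colors such that, for every $f:Y\to[0,1]$, after discarding at most a $\tau$ fraction of $X$, the function $Mf$ varies by at most $\tau$ on each color class. The discarded set may depend on $f$.*

*Proof.* Put $\rho^2=\tau^3/32$. At most $R=2/\rho^4$ singular values exceed $\rho$. Let $\psi(x)$ list the values at $x$ of the corresponding orthonormal left singular vectors. Then
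$$Mf(x)=\langle\psi(x),a_f\rangle+E_f(x),\qquad |a_f|\le2,\quad \|E_f\|_2\le\rho.$$
By Markov's inequality, $|\psi(x)|^2\le2R/\tau$ outside a $\tau/2$ fraction of $X$, and $|E_f(x)|\le\tau/4$ outside another $\tau/2$ fraction. Divide the ball of radius $\sqrt{2R/\tau}$ into cells of diameter at most $\tau/4$. Color $x$ by the cell containing $\psi(x)$, with one extra color for points outside the ball. ∎

By taking a common refinement and reducing $\tau$, we can apply the lemma to a bounded number of operators and functions at once.

We also need an elementary fact. Given a list of reals, call $g$ *popular* if at least a $p$ fraction of the list lies within $x$ of $g$. The popular numbers are covered by at most $1/p$ intervals of radius $2x$. To see this, take a maximal set of popular numbers at mutual distance greater than $2x$.

**Lemma 4.** *There are $J$, depending only on $\varepsilon$, and $\kappa_0=O(1)$ such that the following holds for all labels and all $t\ge0$. The $t$-explanations of a unit can be divided into at most $J$ families, with $\operatorname{osc}(\theta-\theta')\le\kappa_0t$ whenever $\theta,\theta'$ are in the same family.*

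*Proof.* We first treat one group. Fix a $t$-explanation $\theta^0$ of it; if there is none, there is nothing to prove. Define the residuals $e_{uv}=y_{uv}-(\theta^0_u-\theta^0_v)$. Let $\theta$ be any $t$-explanation, and put $\delta=\theta-\theta^0$.

*Step 1: the values of $\delta$ lie near a small fixed set.* The pair $\theta,\theta^0$ has at most $3/\varepsilon$ pieces. Let $S$ be a nonempty union of pieces with $|S|\le m/2$. By (M) and (1), all but $o(m)$ items of $S$ have at least $(\varepsilon/2-o(1))D$ edges that leave $S$ and are fit by $\theta$. There are thus at least $\varepsilon^2Dm/8$ such edges, and at least $\varepsilon^4Dm/72$ of them join the same two pieces. Hence the graph on pieces that joins every pair with this many $\theta$-fit edges is connected.

On those edges, $e_{uv}$ is within $O(t)$ of the difference between the values of $\delta$ on the two pieces. That difference is therefore popular among the residuals of all ordered edges, with $p=\varepsilon^4/144$ and $x=O(t)$.

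Let $\Gamma$ be the set of sums of at most $3/\varepsilon$ centers of the covering intervals. This set does not depend on $\theta$, and its size has a bound depending only on $\varepsilon$. After adding a constant to $\theta$, there is a map $\ell$ from items to $\Gamma$ with $\delta_u=\ell(u)+O(t)$.

*Step 2: $\ell$ is essentially a function of a fixed coloring.* For $g,g'\in\Gamma$, let $M_{g,g'}(u,v)=1/D$ if $uv$ is an edge with $|e_{uv}-(g-g')|\le c_1t$, and let it be $0$ otherwise. Choose $c_1=O(1)$ so that every edge $uv$ fit by $\theta$ is counted in $M_{\ell(u),\ell(v)}$. The degree and codegree conditions give
$$\sum_j\lambda_j^4=\|M_{g,g'}M_{g,g'}^{\top}\|_F^2\le1+o(1).$$

Define the score of $g$ at $u$ by
$$s_g(u)=\sum_{g'}\big(M_{g,g'}\mathbf 1_{\{\ell=g'\}}\big)(u).$$
Then $s_{\ell(u)}(u)\ge1/2+\varepsilon/3$. If $s_g(u)\ge1/2$, some edge is counted in both scores, so $|g-\ell(u)|\le2c_1t$.

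Lemma 3 gives a coloring that is independent of $\theta$, with a number of colors depending only on $\varepsilon$. Outside a set of at most $\varepsilon m/10$ items, each score varies by at most $\varepsilon/3$ on each color class. If $u,v$ are retained items of the same color, then $s_{\ell(u)}(v)\ge1/2$, and so $\ell(u)=\ell(v)+O(t)$.

Give $\theta$ a *signature* that records, for each color, the value of $\ell$ at one retained item, if there is one. The number of signatures has a bound $J_0$ depending only on $\varepsilon$. Two explanations with the same signature differ by a constant plus $O(t)$ outside at most $\varepsilon m/5$ items. Each of their pieces is larger than this, so by Lemma 2 they differ by that constant plus $O(t)$ everywhere.

*Step 3: units.* Fix signatures on $A$ and $B$, with representatives $\phi^A$ and $\phi^B$. An explanation $\theta$ with these signatures equals $\phi^A+a+O(t)$ on $A$ and $\phi^B+a'+O(t)$ on $B$.

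Fix one link item $u$. At least an $\varepsilon$ fraction of its edges to $A$ are fit by $\theta$. So $\theta_u-a$ is popular among the numbers $y_{uv}+\phi^A_v$, and lies in one of at most $1/\varepsilon$ fixed intervals of length $O(t)$. The same holds for $\theta_u-a'$. These two intervals determine $a-a'$ up to $O(t)$, and (F) then determines the values at all link items up to $O(t)$. Take $J=\lceil J_0^2/\varepsilon^2\rceil$. ∎

### 4.3 Computing the List

**Proposition 5.** *There is $\kappa=O(1)$ such that, given the labels of a unit, one can compute in polynomial time a list of at most $J$ vectors with the following property. Every $\eta$-explanation $\theta$ of the unit satisfies $\operatorname{osc}(\theta-\phi)\le\kappa\eta$ for some listed $\phi$.*

*Proof.* Fix $\theta$, and call the edges it fits *good*. The good edges connect each group, since a component with at most $m/2$ items would contradict (M). Each link item has good edges to both groups. The good graph is therefore connected with minimum degree at least $D/2$, so it has diameter $O(1)$.

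At each item, good neighbors outnumber the other neighbors by an $\Omega(1)$ fraction of the unit. By sampling and Chebyshev's inequality, there is a multiset $\Sigma$ of $O(1)$ items such that all but $\varepsilon D/10$ items have a strict majority of good neighbors among their neighbors in $\Sigma$. Some tree of good edges with $O(1)$ vertices contains $\Sigma$.

Enumerate all choices of $\Sigma$ and of such a tree, without regard to goodness. There are $d^{O(1)}$ choices. For each one, form a candidate as follows.

1. Propagate the labels along the tree to assign values $x_v$ on $\Sigma$.
2. Let $x'_u$ be the median of $y_{uv}+x_v$ over the neighbors $v\in\Sigma$ of $u$, or $0$ if there are none.
3. Let $\phi_u$ be the median of $y_{uv}+x'_v$ over all neighbors $v$ of $u$ in the unit.

For the correct choice, and up to a common shift, $x'$ is within $O(\eta)$ of $\theta$ outside $\varepsilon D/10$ items. Since $(1/2+\varepsilon/3-\varepsilon/10)D$ exceeds half of every degree, $\phi$ is within $O(\eta)$ of $\theta$ everywhere. In particular, $\phi$ is a $t_0$-explanation for a fixed $t_0=O(\eta)$.

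Keep only the candidates that are $t_0$-explanations. Greedily select a maximal subset whose pairwise differences have oscillation greater than $\kappa_0t_0$. By Lemma 4, it has at most $J$ members. ∎

From now on, put $t=(2\kappa+5)\eta$ and delete listed vectors that are not $t$-explanations of the unit. Call a listed vector *accurate* if $\operatorname{osc}(\phi-\theta^*)\le\kappa\eta$ on the unit. An accurate vector exists. It fits within $t$ every edge between items of the unit that $\theta^*$ fits within $\eta$, including edges added later, so it is not deleted.

## 5 Recovery Algorithm for Comparisons Held in Rounds

If two listed vectors differ substantially, some item already has about half of its comparisons crossing a cut on which they disagree. We spend that item's remaining rounds on this one disagreement.

**Theorem 6.** *Fix $0<\varepsilon\le1/10$. Let $\beta\in[0,1]$, $\gamma\le\gamma^*(\beta)-\varepsilon$, $d\ge d_0(\varepsilon)$ and $n\ge16d$. There is a deterministic polynomial-time $(d,\beta)$-learner that adapts once and, against every adversary, outputs $\hat\theta$ with*
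$$\operatorname{err}(\hat\theta,\theta^*)=O_\varepsilon(\eta),\qquad \operatorname{osc}(\hat\theta-\theta^*)=O_\varepsilon(\eta\log n).\tag{2}$$
*In particular, perfect data yields $w^*$ exactly, up to scaling.*

*Proof.* We may assume $\beta\le1/3$, since the learner need not use all its adaptivity. Let $d_1=\lceil(1-\beta)d\rceil$, and let $D$ be the least even integer that is at least $d_1-\varepsilon d$. Then
$$D-2b\ge\Big(\frac{1-3\beta}{2}+\varepsilon\Big)d\ge\varepsilon d,$$
so (1) holds.

*First stage.* Take $C=4$ and $N=\lfloor n/(2Cd)\rfloor$, with $J^2$ link items per unit. Divide the other items as evenly as possible among the groups, whose sizes then lie in $[Cd,3Cd]$. The resulting graph has maximum degree $D+o(d)<d_1$, so the constructive form of Vizing's theorem schedules it in $d_1$ rounds. Compute the list of every unit.

*Disputes.* Let $\phi,\phi'$ be listed for a unit with groups $A,B$. By Lemma 2 and (F), the values of $\phi-\phi'$ lie in $O(1)$ intervals of length $O(t)$. So either $\operatorname{osc}(\phi-\phi')=O(t)$, or two consecutive values are more than $2t$ apart.

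In the second case, call the pair a *dispute* and cut the unit at this gap. No edge across the cut can be fit within $t$ by both vectors, whatever its label. We choose a *witness* item and a *target* set on the opposite side of the cut.

* Suppose the cut splits a group. Both parts are unions of pieces, so the smaller has at least $\varepsilon m/3$ items. By (M), all but $o(m)$ of them have at least $(1/2-o(1))D$ crossing edges. Take one as the witness, with the other part as its target.
* Suppose the cut splits neither group. By (F), each link item is on the same side as one of its neighbors, so $A$ and $B$ are on opposite sides. Every link item has $D/2$ crossing edges. Take one as the witness, with the opposite group as its target.

A unit has at most $J^2$ disputes and a group belongs to at most $\Lambda$ units. Hence all witnesses can be chosen distinct.

*Second stage.* In each of the remaining $d-d_1$ rounds, compare every witness with a member of its target that it has not yet met and that is not itself a witness. Targets have at least $2d$ items and each group serves $O(1)$ disputes, so these comparisons can be chosen greedily to form a matching. Each witness now has at least
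$$\Big(\frac12-o(1)\Big)D+d-d_1\ge\Big(\frac{1+\beta}{2}-\frac\varepsilon2-o(1)\Big)d>2b$$
edges across its cut. By (F), the two vectors of a dispute cannot both be $t$-explanations of the enlarged unit.

For each unit $U$, choose any listed vector $\phi^U$ that is still a $t$-explanation. An accurate vector qualifies, so such a choice exists and is not in dispute with the accurate vector. Thus
$$\operatorname{osc}_U(\phi^U-\theta^*)\le\kappa_1\eta\tag{3}$$
for a known $\kappa_1=O(1)$.

*Assembling the estimate.* Use linear programming to find $\hat\theta$ with $\operatorname{osc}_U(\hat\theta-\phi^U)\le\kappa_1\eta$ for every $U$. This is feasible by (3), and $\hat\theta-\theta^*$ then has oscillation $O(\eta)$ on each unit.

Let $f(A)$ be its value at one item of group $A$. Then $f$ changes by $O(\eta)$ along each edge of $H$. Since $H$ has diameter $O(\log n)$, the second bound in (2) follows. Applying edge expansion to the level sets of $f$ gives
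$$\sum_A|f(A)-\operatorname{median}f|=O\Big(\sum_{AB\in E(H)}|f(A)-f(B)|\Big)=O(N\eta).$$
Each group accounts for $O(d)$ items, which proves the first bound. ∎

## 6 Recovery Algorithm without Rounds

The attack in Theorem 1 relies on every item using up its opportunities at the same pace. We now remove that restriction. Some items, called *checks*, make all their comparisons in the first stage. Their partners, called *probes*, make almost all of theirs in the second. The learner can thus decide which side of a dispute each probe is tied to after the checks' labels have been fixed.

The difficulty is that the probes' weights are still unknown, and an adversary that predicts the learner may choose them to suit both explanations. The following gadget works for all choices of those weights simultaneously.

### 6.1 A Commitment Gadget

Let $r=\lceil2/\varepsilon\rceil$, and assume that $r$ divides $D$. The gadget has $rk$ disjoint *blocks* $B_{i,a}$, for $i\in[r]$ and $a\in[k]$, each containing $D/r$ probes. For each $c\in[k]^r$ there is a check, also denoted by $c$, which is compared with all probes in $B_{1,c_1}\cup\dots\cup B_{r,c_r}$. Checks have degree $D$, and probes have degree $k^{r-1}$.

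**Lemma 7.** *Assume (1). There is $k$, depending only on $\varepsilon$, such that the following holds. Given any labels on the gadget and any $\Delta>0$, one can compute in polynomial time marks $\sigma(z)\in\{0,1\}$ on the probes such that, with $h=\Delta/(10r)$, there are no $h$-explanations $\theta,\theta'$ and $a\in\mathbb R$ satisfying*
$$|\theta'_z-\theta_z-a-\Delta\sigma(z)|\le h\quad\text{for every probe }z.\tag{4}$$

*Proof.* Let $q=20r$, so that $qh=2\Delta$. For real $x$, write $\bar x=\lfloor x/h\rfloor\bmod q$. Given $\theta$, let $P^\theta_{c,i}$ be the distribution on $\mathbb Z_q$ of $\bar y_{cz}+\bar\theta_z$ for a uniformly random $z\in B_{i,c_i}$. Let $P^\theta_c=\frac1r\sum_iP^\theta_{c,i}$.

If $\theta$ is an $h$-explanation, then by (1),
$$P^\theta_c\big(\{\bar\theta_c-2,\dots,\bar\theta_c+2\}\big)\ge\frac{1+\varepsilon}{2}.\tag{5}$$
If moreover $\|P^\theta_c-P^\theta_{c'}\|_1<2\varepsilon$, the windows in (5) for $c$ and $c'$ have total $P^\theta_c$-mass greater than $1$, so they intersect. In that case $\bar\theta_c$ and $\bar\theta_{c'}$ are at distance at most $4$ in $\mathbb Z_q$.

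*Coloring the checks.* Fix a positive $\tau<\min\{\varepsilon,\,4^{-r}/(4r(r+1))\}$. For a block $B_{i,a}$ and $g\in\mathbb Z_q$, define an operator from functions on the block to functions on its checks by
$$(M_gf)(c)=\mathbb E_{z\in B_{i,a}}\big[\mathbf 1\{\bar y_{cz}=g\}f(z)\big].$$
Its Hilbert–Schmidt norm is at most $1$, and
$$P^\theta_{c,i}(g)=\sum_{g'}\big(M_{g-g'}\mathbf 1_{\{\bar\theta=g'\}}\big)(c).$$

By Lemma 3, the checks of the block have a coloring with $K_0$ colors, where $K_0$ depends on $\varepsilon$ but not on $k$, with the following property. For every $\theta$, after discarding a $\tau$ fraction of these checks, any two of the same color have distributions $P^\theta_{c,i}$ within $\ell_1$ distance $\tau$.

The *type* of a check is the tuple of its colors in its $r$ blocks. There are at most $K_0^r$ types. Call a check *exceptional for $\theta$* if it is discarded in any of its blocks. At most an $r\tau$ fraction of checks are exceptional.

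*A random chain of checks.* Choose $c^0$ uniformly from $[k]^r$. For $i=1,\dots,r$, choose $c^i$ uniformly among the checks that have the same type as $c^{i-1}$ and agree with it outside coordinate $i$. Each step resamples within a class of a partition, so every $c^i$ is uniformly distributed.

Each line in direction $i$ has $k$ checks and at most $K_0^r$ classes. Hence $\Pr[c^i=c^{i-1}]\le K_0^r/k$. Take $k=2rK_0^r$. With probability at least $1/2$, the checks $c^0$ and $c^r$ differ in every coordinate, and so share no block.

*Choosing the marks.* We give all probes in a block the same mark. Say that the chain is *separated* if all blocks of $c^0$ are marked $0$ and all blocks of $c^r$ are marked $1$. For uniformly random marks this has probability at least $4^{-r}/2$. Fix marks that achieve at least this probability. They depend only on the labels and $\Delta$.

*The contradiction.* Suppose (4) holds. The probability that the chain contains a check exceptional for $\theta$ or $\theta'$ is at most $2r(r+1)\tau<4^{-r}/2$. So some separated chain contains none.

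Consecutive checks on this chain have the same type and share at least $r-1$ blocks. Therefore
$$\|P^\theta_{c^i}-P^\theta_{c^{i-1}}\|_1\le\tau+2/r<2\varepsilon,$$
and likewise for $\theta'$. It follows that each of $\theta_{c^r}-\theta_{c^0}$ and $\theta'_{c^r}-\theta'_{c^0}$ lies within $(4r+1)h$ of $2\Delta\mathbb Z$.

On the other hand, (F) and (4) show that $\theta'-\theta$ is within $3h$ of $a$ at $c^0$, and within $3h$ of $a+\Delta$ at $c^r$. Thus $\Delta$ lies within $(8r+8)h$ of $2\Delta\mathbb Z$. Its distance from that set is $10rh$, and $r\ge20$, a contradiction.

*Running time.* The numbers of colorings, chains and markings are bounded in terms of $\varepsilon$. In a block, the distributions $P^\theta_{c,i}$ depend on $\theta$ only through the number of probes having each combination of $\bar\theta_z$ and $(\bar y_{cz})_c$. There are $d^{O(1)}$ such tables of counts. So each coloring can be tested in polynomial time, and exhaustive search finds the marks. ∎

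### 6.2 Recovery Guarantee

**Theorem 8.** *Fix $0<\varepsilon\le1/10$. Let $\gamma\le1/2-\varepsilon$, $d\ge d_0(\varepsilon)$ and $n\ge C_0(\varepsilon)d$. There is a deterministic polynomial-time learner that works in two stages, compares each item at most $d$ times, and achieves (2) against every adversary.*

*Conversely, if $b\ge\lceil d/2\rceil$ and $n\ge2$, no learner can guarantee exact recovery from perfect data with probability greater than $1/2$.*

*Proof.* For the converse, take two weight vectors that differ only at item $1$. Answer its first $\lfloor d/2\rfloor$ comparisons according to one and the rest according to the other. Both are explanations.

For the algorithm, let $D$ be the least multiple of $2r$ that is at least $(1-\varepsilon)d$. Then (1) holds. Because $J$ and $k$ depend only on $\varepsilon$, we may set
$$C=\lceil10\Lambda J^2k/\varepsilon^2\rceil,\qquad C_0=4C,\qquad N=\lfloor n/(2Cd)\rfloor.$$

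*First stage.* Give each unit one link item and $J^2$ disjoint gadgets. This uses at most $CdN$ items, and the rest form $N$ groups with sizes in $[Cd,3Cd]$. Request all edges of the units and gadgets, and compute the lists.

*Second stage.* Consider listed vectors $\phi,\phi'$ of a unit with groups $A,B$. Let $a$ and $a+\Delta$ be the minimum and maximum of $\phi'-\phi$ on $A\cup B$. By Lemma 2, there are pieces $S_0,S_1$, each of size at least $\varepsilon Cd/3$, such that $\phi'-\phi$ is within $c_2t$ of $a+j\Delta$ on $S_j$. Here $c_2=O(1)$.

If $\Delta>10r(c_2+2)t$, call the pair a dispute and assign it a gadget. Compute that gadget's marks using Lemma 7, and compare each probe $z$ with $D$ items of $S_{\sigma(z)}$. Compare each probe of an unassigned gadget with $D$ items of $A$.

Choose these partners cyclically within each target set. A gadget has $kD$ probes, so each group item receives at most
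$$\Lambda J^2\Big(\frac{3kD^2}{\varepsilon Cd}+1\Big)\le\frac{\varepsilon d}{2}$$
new comparisons. Its degree stays below $d$, as do the degrees $D+k^{r-1}$ of the probes and $D$ of the checks and link items.

*Decoding.* Extend each listed $\phi$ to the unit's probes, setting $\phi_z$ to the median of $y_{zv}+\phi_v$ over the second-stage partners $v$ of $z$. Then extend it to the checks by taking medians over their probes. Since $D>2b$, each extension increases the entrywise error of an accurate vector by at most $\eta$. By the choice of $t$, an accurate vector therefore extends to a $t$-explanation of the unit together with its gadgets.

Suppose both vectors of a dispute extend to $t$-explanations. By (F), each probe $z$ has a second-stage edge fit by both, so
$$|\phi'_z-\phi_z-a-\Delta\sigma(z)|\le(c_2+2)t\le h.$$
This contradicts Lemma 7.

Any two surviving vectors thus have a difference with oscillation $O(t)$ on $A\cup B$. By (F), this bound extends to the link item, the probes and then the checks. So any survivor satisfies (3) on the unit and its gadgets, and we assemble $\hat\theta$ as in Theorem 6. ∎

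## 7 Remarks

**Sampled data.** Suppose $\max w^*/\min w^*$ is bounded by a known constant, and each truthful label is the empirical log-odds of $L$ independent outcomes, where $L$ is at least a large multiple of $\log n$. Hoeffding's inequality and a union bound over pairs give $\eta=O(\sqrt{\log n/L})$ with high probability. Both algorithms then have mean log-weight error $O_\varepsilon(\sqrt{\log n/L})$. This is the order that Agarwal et al. (2020) obtain for the $\ell_1$ error of the weights.

**Uneven progress is necessary.** Suppose the items' comparison counts always stay within $\alpha d$ of each other, where $\alpha\le1/2$. In the proof of Theorem 1, switch from $\theta^0$ to $\theta^1$ when some item first reaches $T=\lfloor2(1+\alpha)d/3\rfloor$ comparisons. The two explanations then miss at most $T/2+\varepsilon d/2$ and $d-T+\alpha d$ edges per item. So the theorem applies with $(1+\alpha)/3$ in place of $\gamma^*(\beta)$. A deterministic learner can approach $1/2$ only by letting some items get nearly $d/2$ comparisons ahead of others.

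**Constants.** The bounds on $d$ and $n/d$, the error constants and the exponent in the running time all depend on $\varepsilon$. Some grow very quickly, especially in Theorem 8. The theorems locate the thresholds, but they do not provide practical schedules near them.

## 8 Conclusion

For large $d$ and $n/d$, and without repeated pairs, we determined how much per-item corruption adaptive rank aggregation can tolerate. When comparisons are held in $d$ rounds, the threshold rises linearly from $1/4$ with the fraction of adaptive rounds, and stops at $1/3$. When items may use their comparisons at different times, two deterministic stages reach $1/2$. The threshold for intermediate limits on uneven progress remains open, as does the effect of rematches on the round-based threshold.
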